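\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}
\newcommand{\items}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{Infinitely Many Maximal Domains for Competitive Equilibria\\ with Non-quasilinear Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For quasilinear bidders, the gross substitutes valuations guarantee a Walrasian equilibrium and no larger class does. Niazadeh and Wilkens dropped quasilinearity, showed that an equilibrium exists whenever their induced configuration LP is always integral, and asked which properties of utility functions guarantee existence. We show that in their model, where a seller owns all items and the bidders' wealth is fixed, this question has no best answer.

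On any set of at least $79$ items, there are infinitely many maximal domains for existence that contain all net substitutes and geometric substitutes utilities. With $O(1/\delta)$ items, this remains true among utilities whose marginal value of money is within $\delta$ of one. For every $n$, there is a bidder such that $n$ copies of her have an equilibrium alongside any substitutes bidders, while $n+1$ copies need not. The examples come from a construction that turns a continuous map, from a compact Euclidean set to a cube, into a nearly quasilinear bidder. We prove that a list of such bidders is guaranteed an equilibrium alongside all substitutes bidders, at every precision of the construction, exactly when the product of their maps is stably essential.
\end{abstract}

\section{Introduction}
A bidder who wins at a bargain leaves the auction a little richer. If she is quasilinear, this has no effect on what she wants. Otherwise it may, and then the seller has some control over her preferences. He can raise the prices of the items she wins, and no losing bidder will object.

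Consider a restaurateur who bids for an oven and a van. Suppose that her willingness to pay is additive, but that after a good enough bargain she would start a delivery service, which needs both. She has complementarities, and complementarities are the usual reason that Walrasian equilibria fail to exist. Hers are harmless. The seller can clear the market as if she were additive, and then charge her full willingness to pay for whatever she wins.

Niazadeh and Wilkens~\cite{NW} characterized equilibrium existence for such non-quasilinear bidders. An equilibrium exists if and only if \emph{some} fractional equilibrium price vector induces a configuration LP with an integral optimum. They deduced that an equilibrium exists if the induced LP is \emph{always} integral, as it is for unit-demand bidders, and they asked which properties of utility functions guarantee existence. The broadest answers so far that cover unit demand are net substitutes~\cite{BJKT} and its generalization, geometric substitutes~\cite{NV}. Under these conditions \emph{every} fractional equilibrium price vector supports an integral allocation.

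For quasilinear bidders, ``some'' and ``every'' are the same thing, and gross substitutes is the last word~\cite{GS,Yang}. The restaurateur suggests that without quasilinearity there is room to improve. One might hope for a weaker condition, still checked one bidder at a time, that is the last word here too. We show that there is none.

\paragraph{Maximal Domains}

We call a bidder a \emph{substitutes bidder} if she satisfies geometric substitutes. A \emph{domain} is a set of utility functions such that every auction drawn from it has a Walrasian equilibrium. Throughout, the seller owns all items and the bidders' wealth is fixed, as in~\cite{NW}.

\begin{thm}[Informal]
On any set of at least $79$ items there is, for each prime, a domain that contains all substitutes bidders, and the union of two of these is never a domain. Hence infinitely many maximal domains contain the substitutes bidders.
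\end{thm}

The income effects can be as small as we like. With $O(1/\delta)$ items, every bidder in the counterexamples has marginal utility of money between $1-\delta$ and $1+\delta$. At $\delta=0$ the phenomenon disappears.

\paragraph{Safe Lists and Essential Maps}

Call a list of bidders \emph{safe} if an equilibrium exists however we relabel their items and whichever substitutes bidders we add. A list of quasilinear bidders is safe exactly when each member has a gross substitutes valuation. For general utilities, safety encodes a question of topology. A map from a compact set to a cube is \emph{essential} if it agrees somewhere with every other continuous map to that cube. It is \emph{stably essential} if its product with the identity of any cube is essential.

\begin{thm}[Informal]
Every continuous map from a compact subset of Euclidean space to a cube defines a nearly quasilinear bidder, depending on a precision $\eps$. A list of these bidders is safe for all $\eps$ if and only if the product of their maps is stably essential.
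\end{thm}

Simple two-dimensional maps already give bidders labeled by pairs of integers $(a,N)$ such that, for small $\eps$, a list is safe exactly when $\gcd(N_1,\dots,N_n)$ does not divide $a_1\cdots a_n$. This has two consequences. First, safety of a list cannot be inferred from safety of its proper sublists.

\begin{cor}[Informal]
Every downward closed family of subsets of $\{1,\dots,n\}$ that contains the singletons is the family of safe sublists of some $n$ nearly quasilinear bidders.
\end{cor}

Second, testing a bidder against all substitutes markets, even with many copies of her present, does not show that she belongs to a domain containing the substitutes bidders.

\begin{cor}[Informal]
For every $n$ there is a nearly quasilinear bidder such that $n$ copies of her are safe and $n+1$ copies are not.
\end{cor}

Our utilities are piecewise linear but artificial. Their purpose is to show what a characterization of existence would have to account for.

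\paragraph{Related Work}
Kelso and Crawford~\cite{KC} proved existence under gross substitutes. Gul and Stacchetti~\cite{GS}, with a correction by Yang~\cite{Yang}, showed that any other quasilinear bidder can be combined with gross substitutes bidders so that no equilibrium exists. Other quasilinear domains are known, but they give up some substitutes valuations~\cite{SY,BK,LY}. Without quasilinearity, existence for unit demand goes back to Quinzii~\cite{Q}, and Danilov, Koshevoy and Murota~\cite{DKM} gave general conditions based on discrete convexity. Nguyen and Vohra~\cite{NV} introduced geometric substitutes.

The closest results point in the opposite direction from ours. Baldwin, Jagadeesan, Klemperer and Teytelboym~\cite{BJKT} show that net substitutes is a maximal domain if equilibrium must exist for \emph{all endowments}. Jagadeesan and Teytelboym~\cite{JT} give a necessary condition for domains that are closed under adding additive valuations. The auction model of~\cite{NW} imposes neither requirement, and neither do we.

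We borrow several ideas. Replacing a bidder by a better behaved proxy is in the spirit of the hidden substitutes of Hatfield and Kominers~\cite{HK} in matching with contracts, where substitutability is also known to be unnecessary for existence~\cite{HKoj}. Our rounding step is the unimodularity argument of~\cite{DKM,BK}. Using prices to carry numbers between gadgets is standard in hardness proofs for markets, e.g.~\cite{CDDT}. Spaces that are essential modulo different primes and have an inessential product go back to Pontryagin~\cite{P}. Primes also govern existence in some problems of envy-free division~\cite{AK}.

\section{Settings and Notations}
There is a set $\items$ of $m$ items. A bidder has utility $u(S,t)$ for receiving $S\subseteq\items$ and paying $t\ge0$. It is continuous and strictly decreasing in $t$, and weakly increasing in $S$. We assume that willingness to pay is finite, that is, $u(\items,t)<u(\emptyset,0)$ for some $t$.\footnote{The existence theorem for fractional equilibria in~\cite{NW} also needs such an assumption. Two bidders with $u(S,t)=|S|+e^{-t}$ both demand a single item at every price.} For $p\in\R_+^{\items}$ we write $p(S)=\sum_{j\in S}p_j$ and $D(p)=\argmax_S u(S,p(S))$.

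\begin{defn}
A \emph{Walrasian equilibrium (WE)} consists of prices $p\in\R_+^{\items}$ and bundles $S_i$, one per bidder, such that:
\begin{itemize}
\item \textbf{[Feasibility]} the bundles are disjoint;
\item \textbf{[Satisfaction]} $S_i\in D_i(p)$ for every $i$;
\item \textbf{[Market clearance]} every unallocated item has price zero.
\end{itemize}
In a \emph{fractional WE} each bidder receives a lottery over $D_i(p)$. Each item is allocated at most once in expectation, and exactly once if its price is positive.
\end{defn}

The \emph{induced configuration LP at $p$} is the configuration LP of the valuations $S\mapsto u_i(S,p(S))+p(S)$. By~\cite[Corollary~5.5]{NW}, $p$ is a WE price vector if and only if it is a fractional WE price vector and this LP has an integral optimum.

\begin{defn}
A nonempty family of bundles, viewed as $0/1$ vectors, is a \emph{substitutes family} if every edge of its convex hull is parallel to some $\one_j$ or $\one_j-\one_{j'}$. A \emph{substitutes bidder} is one for whom $D(p)$ is a substitutes family at every $p\ge0$.
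\end{defn}

This is the geometric substitutes condition of~\cite{NV}. It covers unit-demand bidders and quasilinear gross substitutes bidders. Call a set function $v$ \emph{block-concave} if it is an additive function plus a sum of concave functions of $|S\cap W|$, where $W$ ranges over disjoint sets of items. Such functions are $M^\natural$-concave, and so they satisfy gross substitutes and $\argmax_S (v(S)-p(S))$ is a substitutes family for every $p$~\cite{M,FY}.

\begin{defn}
A \emph{copy} of a bidder is obtained by renaming her items and adding items that she ignores. A list of bidders is \emph{safe} if every auction made of one copy of each, together with any number of substitutes bidders, has a WE. A \emph{domain} on $\items$ is a set of utility functions such that every auction whose finitely many bidders have utilities in the set has a WE.
\end{defn}

The copies may overlap in any way. By Zorn's lemma, every domain lies in a maximal domain.

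\paragraph{Compensated valuations.}
Fix $\delta\in(0,1]$. A utility is \emph{$\delta$-quasilinear} if every $u(S,\cdot)$ is piecewise linear with slopes in $[-1-\delta,-1+\delta]$. We specify such utilities by set functions $(v_h)_{h\in\R}$ with $v_h(\emptyset)=0$, where each map $h\mapsto v_h(S)$ is continuous and piecewise linear with slopes at most $\delta/2$ in absolute value. We define $u(S,t)$ as the unique $h$ with $v_h(S)-h=t$. This utility is $\delta$-quasilinear. The bidder's \emph{level} $h(p)=\max_S u(S,p(S))$ is nonnegative and continuous in $p$. It is the unique $h$ with $\max_S(v_h(S)-p(S))=h$, and
\begin{equation}\label{eq:level}
D(p)=\argmax_S\,\bigl(v_{h(p)}(S)-p(S)\bigr).
\end{equation}
The bidder has \emph{net substitutes} preferences if every $v_h$ satisfies gross substitutes. By~\eqref{eq:level} she is then a substitutes bidder.

We need not check that $v_h$ is monotone in $S$. Replacing $v_h(S)$ by $\max_{S'\subseteq S}v_h(S')$ makes it monotone, and it preserves the slope bound and the levels $h(p)$. The new demanded bundles are the old ones together with some items of price zero. So the replacement does not affect whether a WE exists. Our theorems refer to the monotone versions, and our proofs work with the originals.

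Finally, let $Q=[-1,1]$ and $\clip(y)=\max\{-1,\min\{1,y\}\}$. All norms are sup norms.

\section{Reduction from equilibria to coincidences of maps}
We first make the seller's power over winners precise.

\begin{defn}
A bundle $S$ is \emph{acceptable} to a bidder at $p$ if $S\in D(q)$ for some $q\geq 0$ with $q\ge p$ on $S$ and $q\le p$ outside $S$.
\end{defn}

\begin{lem}\label{lem:accept}
Suppose that $S_1,\dots,S_n$ are disjoint, that $S_i$ is acceptable to bidder $i$ at $p$, and that $p$ vanishes on unallocated items. Then a WE exists.
\end{lem}
\begin{proof}
Let $q^i$ witness that $S_i$ is acceptable. Set $p^*_j=q^i_j$ for $j\in S_i$, and $p^*_j=0$ for unallocated $j$. Then $p^*=q^i$ on $S_i$, and $p^*\ge p\ge q^i$ elsewhere. Moving from $q^i$ to $p^*$ keeps the cost of $S_i$ and makes no bundle cheaper, so $S_i\in D_i(p^*)$.
\end{proof}

\begin{defn}
Let $X$ be compact. A continuous map $\varphi:X\to Q^d$ is \emph{essential} if for every continuous $F:X\to Q^d$ there is an $x$ with $F(x)=\varphi(x)$. It is \emph{stably essential} if $\varphi\times\mathrm{id}:X\times Q^s\to Q^{d+s}$ is essential for every $s\ge0$.
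\end{defn}

The \emph{trivial map} has $d=0$ and $X$ a point. It is stably essential by Brouwer's theorem.

\begin{defn}
A \emph{proxy over $\varphi:X\to Q^d$} for a bidder consists of a continuous map $\rho:\R_+^{\items}\to Q^d$ and scores $w(S;p,x)$, continuous in $(p,x)$, for the subsets $S$ of some fixed set of items. The families $G(p,x)=\argmax_S w(S;p,x)$ must satisfy the following.
\begin{itemize}
\item[(P1)] Each $G(p,x)$ is a substitutes family.
\item[(P2)] For some constant $B$, no member of $G(p,x)$ contains an item with $p_j\ge B$.
\item[(P3)] If $\varphi(x)=\rho(p)$, then every member of $G(p,x)$ is acceptable at $p$.
\end{itemize}
\end{defn}

A substitutes bidder has a proxy over the trivial map, with scores $u(S,p(S))$. So does the restaurateur. If $v_0$ is additive with weights $q\ge0$, then every bundle is demanded at prices $q$, so the scores $q(S)-p(S)$ work whatever the other $v_h$ are.

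\begin{lem}\label{lem:exist}
If each bidder $i\in[n]$ has a proxy over $\varphi_i:X_i\to Q^{d_i}$, and $\varphi_1\times\dots\times\varphi_n$ is stably essential, then the auction has a WE.
\end{lem}
\begin{proof}
Take $B>0$ large enough for all proxies. For $\beta>0$, let bidder $i$ draw $S$ with probability proportional to $\exp(\beta w_i(S;p,x_i))$, and let $\chi_i^\beta(p,x_i)$ be the mean of $\one_S$. Let $\Phi^\beta(x,p)$ be the coordinatewise projection of $p+\sum_i\chi_i^\beta(p,x_i)-\one$ onto $[0,B]^{\items}$. Identify this box with $Q^m$, and apply stable essentiality to the map
\[
(x,p)\mapsto\bigl(\rho_1(p),\dots,\rho_n(p),\Phi^\beta(x,p)\bigr).
\]
We obtain $(x,p)$ with $\varphi_i(x_i)=\rho_i(p)$ for all $i$ and $\Phi^\beta(x,p)=p$.

Let $\beta\to\infty$ along a subsequence on which $x$, $p$ and the lotteries converge. In the limit $\varphi_i(x_i)=\rho_i(p)$ still holds. By continuity of the scores, the limit lottery of bidder $i$ is supported on $G_i=G_i(p,x_i)$. Let $\chi_i$ be its mean. Then $p$ is the projection of $p+\sum_i\chi_i-\one$. If $p_j=B$, then (P2) gives $\sum_i\chi_{ij}=0$, which contradicts this. So $\sum_i\chi_{ij}\le1$ for all $j$, with equality when $p_j>0$.

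Let $G_0$ be the family of all sets of items of price zero, which is a substitutes family. We have shown that the polytope
\[
\Bigl\{(\chi_0,\dots,\chi_n):\ \chi_i\in\conv G_i,\ \textstyle\sum_i\chi_i=\one\Bigr\}
\]
is nonempty. Take a vertex $(\chi_0,\dots,\chi_n)$ of it. Let $F_i$ be the face of $\conv G_i$ that has $\chi_i$ in its relative interior. By (P1), the direction space of $F_i$ has a basis of vectors of the form $\one_j$ or $\one_j-\one_{j'}$. These bases are jointly independent, since a dependency would let us perturb the vertex in two opposite directions. Together they form a totally unimodular matrix.

Pick a vertex $y_i$ of each $F_i$. The vector $\sum_i(\chi_i-y_i)=\one-\sum_i y_i$ is integral, so its coefficients in the joint basis are integers. Hence each $\chi_i$ is integral, and is therefore a member of $G_i$. Now (P3) and Lemma~\ref{lem:accept} give a WE.
\end{proof}

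\section{A bidder for every map}
Fix $\delta\in(0,1]$ and a continuous map $\varphi:X\to Q^d$, where $X\subseteq Q^e$ is nonempty and compact and $d,e\ge1$. Fix a precision $\eps\in\{\frac13,\frac14,\frac15,\dots\}$. We construct a $\delta$-quasilinear utility $u_{\varphi,\eps}$.

The bidder cares about $d$ \emph{input pairs} of items $I_1,\dots,I_d$, about $e$ \emph{output pairs} $O_1,\dots,O_e$, and about a set $C$ of $k=\lceil12/\delta\rceil+1$ \emph{tokens}. Let $J$ be the union of the pairs. We write her bundles as $A\cup T$ with $A\subseteq C$ and $T\subseteq J$.

The intended behavior is as follows. She reads a point of $Q^d$ from the input prices. The seller may then choose any preimage $x$ of that point under $\varphi$, and she announces $x$ through her values for the output pairs. The seller makes his choice by pricing the tokens so as to put her at the right level. He cannot do so if other bidders compete strongly for the tokens, and in that case she acts as a substitutes bidder.

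\paragraph{Offers.}
For $x\in X$ and $T\subseteq J$, define
\begin{align*}
g_x(T)&=4\,|\{l:T\cap I_l\ne\emptyset\}|+\sum_{l=1}^e(2+x_l)\,|T\cap O_l|,\\
b(T)&=4\,|\{l:T\cap I_l\ne\emptyset\}|+2\cdot\one[O_1\subseteq T].
\end{align*}
Let $r=b(J)+2$ and $\rho(p)_l=\clip(\min_{j\in I_l}p_j-2)$.

A \emph{witness} is a triple $(T,p^\circ,x)$ such that $p^\circ\in\R_+^J$, $\varphi(x)=\rho(p^\circ)$, and $T$ maximizes $g_x(T)-p^\circ(T)$. Its \emph{offer} is the pair $(T,q)$ defined as follows. For $j\in T$, we round $p_j^\circ$ up to a multiple of $\eps$ to get $q_j$. For $j\in J\setminus T$, we round $\min\{p^\circ_j,4\}$ down to a multiple of $\eps$. Marginal values of $g_x$ are at most $4$, so $q\in[0,4]^J$, and there are finitely many offers.

\paragraph{Stages.}
We list stages $t=0,\dots,\tau$. Stage $t$ has a vector $q^t\in[0,4]^J$, a penalty $\pi^t:2^J\to[0,r-1]$ and, if $t<\tau$, a token $c_t$.
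\begin{itemize}
\item For each $c\in C$ and $T\subseteq J$ there is a \emph{cover stage}, with $c_t=c$, $q^t=4\cdot\one_T$ and $\pi^t\equiv1$.
\item For each offer $(T,q)$ there is an \emph{offer stage}, with $c_t$ arbitrary, $q^t=q$ and $\pi^t(T')=\one[T'\ne T]$.
\item The last stage has $q^\tau=0$ and $\pi^\tau=r-1-b\ge1$.
\end{itemize}
We repeat cover stages as needed so that no two offer stages are consecutive.

Let $\mu_t=(4|J|+r)\,2^{\tau-1-t}$ for $t<\tau$, and let $\mu_\tau=1$. Extend $q^t$ to the tokens by $q^t_c=r+\mu_t$, except that $q^t_{c_t}=r$ when $t<\tau$. Place stage $t$ at the level $h_t=(k-1)(\mu_0-\mu_t)$. For $h\in[0,h_\tau]$, define $q_h$ and $\pi_h$ by interpolating linearly between consecutive stages.

\begin{defn}
The utility $u_{\varphi,\eps}$ is given by
\begin{equation}\label{eq:v}
v_h(A\cup T)=q_h(A\cup T)+h\cdot\frac{\min\{|A|,k-1\}}{k-1}-\one[A=C]\,\pi_h(T)
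\end{equation}
for $h\in[0,h_\tau]$, with $v_h=v_0$ for $h<0$ and $v_h=v_{h_\tau}$ for $h>h_\tau$.
\end{defn}

We check the slope bound. Let $L=r+\mu_0$ and $a_h(c)=q_h(c)+h/(k-1)$. At stage $t$ we have $a_h(c)=L$, except that $a_h(c_t)=L-\mu_t$ when $t<\tau$. In particular $a_h\le L$ always. Moreover
\begin{equation}\label{eq:v2}
v_h(A\cup T)=a_h(A)+q_h(T)-\one[A=C]\Bigl(\frac h{k-1}+\pi_h(T)\Bigr).
\end{equation}
From stage $t$ to stage $t+1$, this changes by at most $\mu_t+4|J|+\mu_t+r\le3\mu_t$. Meanwhile $h$ grows by at least $(k-1)\mu_t/2$. So all slopes are at most $6/(k-1)\le\delta/2$ in absolute value.

\begin{lem}\label{lem:demand}
The bidder $u_{\varphi,\eps}$ has the following properties.
\begin{itemize}
\item[(a)] Adding a token to a bundle strictly increases every $v_h$.
\item[(b)] At prices $q^t$ she demands every bundle $A\cup T$ with $|A|=k-1$. If $t$ is the stage of an offer $(T,q)$, she also demands $C\cup T$.
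\item[(c)] If every token costs at most $r+1$, then $h(p)\ge h_\tau$.
\item[(d)] If $C\cup T\in D(p)$ and $h(p)\ge h_\tau$, then every token costs at most $r$, and $T$ maximizes $b(T)-p(T)$.
\item[(e)] If $C\cup T\in D(p)$ and $h(p)<h_\tau$, then there is an offer $(T,q)$ with $p\le q$ on $T$ and $p\ge q$ on $J\setminus T$. She also demands $(C-c)\cup T$ for some token $c$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) holds because $q_h(c)\ge r>\pi_h(T)$.

For $h\in[0,h_\tau]$, equation~\eqref{eq:v} gives $v_h(S)-h\le q_h(S)$ for all $S$. Equality holds if $|A|=k-1$, and also if $A=C$ and $\pi_h(T)=0$. This proves (b). It also gives $v_{h_\tau}(C-c)-h_\tau=(k-1)(r+1)$, which proves (c).

For $h\ge h_\tau$, the value $v_h(C\cup T)$ is a constant plus $b(T)$. The marginal value of the last token is $r+1-\pi^\tau(T)=2+b(T)\le r$. This proves (d).

For (e), let $h=h(p)$ and fix $c_0\in C$. Put $S_{c_0}=C-c_0$, and put $S_c=(C-c)\cup T$ for $c\ne c_0$. Each of these bundles has exactly $k-1$ tokens, so
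\begin{equation}\label{eq:bal}
p(S_c)\ \ge\ v_h(S_c)-h\ =\ q_h(S_c).
\end{equation}
Every item of $C\cup T$ lies in exactly $k-1$ of them. Summing over $c$ therefore gives $p(C\cup T)\ge q_h(C\cup T)$. But $C\cup T$ is demanded, so $p(C\cup T)=q_h(C\cup T)-\pi_h(T)$. Hence $\pi_h(T)=0$, and all the inequalities~\eqref{eq:bal} are tight.

Of any two consecutive stages, at least one has an everywhere positive penalty. So $h$ is the level of an offer stage, and its offer has the form $(T,q)$. By tightness, $(C-c)\cup T$ is demanded for $c\ne c_0$. At this bundle the marginal value of each $j\in J$ is $q_j$, which gives the claimed inequalities.
\end{proof}

\begin{lem}\label{lem:proxy}
The bidder $u_{\varphi,\eps}$ has a proxy over $\varphi$.
\end{lem}
\begin{proof}
Use the map $\rho$ defined above. Given $p$, let $\sigma=\max_{c\in C}p_c$ and $h=\min\{h(p),h_\tau\}$, and let $\alpha$ be the projection of $\sigma-r$ onto $[0,1]$. Define
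\[
w(A\cup T;p,x)=a_h(A)-(L-r)\one[A=C]+\alpha\,q_h(T)+(1-\alpha)\,g_x(T)-p(A\cup T).
\]
This is continuous in $(p,x)$. Apart from the price term, it is block-concave with marginal values at most $L$. So (P1) and (P2) hold. For (P3), let $\varphi(x)=\rho(p)$ and let $S=A\cup T$ maximize the score. Whenever we use $q^t$ as a price vector, we extend it by $p$ to the items that the bidder ignores.

\emph{Case 1: $\sigma\ge r+1$.} Here $\alpha=1$. We have $A\ne C$, since otherwise dropping the most expensive token would raise the score by at least $1$. On bundles that do not contain $C$, the score equals $v_h-p$ by~\eqref{eq:v2}. By Lemma~\ref{lem:demand}(d) and (e), some such bundle is demanded. Hence $S$ is itself demanded at $p$.

In the remaining cases $\sigma<r+1$. By Lemma~\ref{lem:demand}(c), $h=h_\tau$, so $a_h\equiv L$ and $q_h$ vanishes on $J$. Since $L>\sigma$, we have $|A|\ge k-1$.

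\emph{Case 2: $\sigma<r+1$ and $A=C-c$.} Adding $c$ does not raise the score, so $p_c\ge r$. Dropping an item of $T$ does not raise it either, so $p\le4$ on $T$. Let $t$ be a cover stage for $(c,T)$. Then $q^t\ge r+1>p$ on $A$, and $q^t=4\ge p$ on $T$. Also $q^t_c=r\le p_c$, and $q^t=0$ on $J\setminus T$. By Lemma~\ref{lem:demand}(b), $S$ is acceptable.

\emph{Case 3: $\sigma<r+1$ and $A=C$.} Dropping a token does not raise the score, so $\sigma\le r$ and $\alpha=0$. Thus $(T,p|_J,x)$ is a witness. Let $t$ be the stage of its offer. Then $q^t\ge r\ge p$ on $C$. By the rounding, $q^t\ge p$ on $T$ and $q^t\le p$ on $J\setminus T$. By Lemma~\ref{lem:demand}(b), $S$ is acceptable.
\end{proof}

\section{Main results and their applications}
Our first theorem says that the topological hypothesis of Lemma~\ref{lem:exist} cannot be weakened.

\begin{thm}\label{thm:main}
Fix $\delta\in(0,1]$. For $i\in[n]$, let $\varphi_i:X_i\to Q^{d_i}$ be continuous, where $X_i\subseteq Q^{e_i}$ is nonempty and compact and $d_i,e_i\ge1$.
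\begin{itemize}
\item[(a)] If $\varphi_1\times\dots\times\varphi_n$ is stably essential, then the list $u_{\varphi_1,\eps_1},\dots,u_{\varphi_n,\eps_n}$ is safe for all precisions $\eps_i$.
\item[(b)] Otherwise, for all sufficiently small $\eps$, there is an auction without a WE that consists of one copy of each $u_{\varphi_i,\eps}$ and finitely many $\delta$-quasilinear net substitutes bidders.
\end{itemize}
\end{thm}

The number of items in part (b) depends on the maps. Our second theorem holds on a fixed set of items.

\begin{thm}\label{thm:domains}
Let $\delta\in(0,1]$ and $m\ge3\lceil12/\delta\rceil+43$. For each prime $N$ there is a domain $\mathcal D_N$ on $m$ items that contains all substitutes bidders. For any distinct primes $N$ and $N'$, some three $\delta$-quasilinear bidders from $\mathcal D_N\cup\mathcal D_{N'}$ form an auction without a WE.
\end{thm}

No maximal domain can contain two of the $\mathcal D_N$. Taking $\delta=1$, we see that infinitely many maximal domains contain the substitutes bidders whenever $m\ge79$. For general $\delta$, the same argument applies within the class of $\delta$-quasilinear utilities.

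Our examples come from one family of maps. For integers $a\ge1$ and $N\ge2$, let
\[
X_N=\{(\lambda\zeta,\zeta^N):\lambda\in[0,1],\ \zeta\in\mathbb C,\ |\zeta|=1\}\subseteq Q^4,
\qquad
\psi_{a,N}(\lambda\zeta,\zeta^N)=\kappa(\lambda\zeta^a).
\]
Here we identify $\mathbb C^2$ with $\R^4$, and $\kappa$ is a fixed homeomorphism from the closed unit disc to $Q^2$. The space $X_2$ is a M\"obius band. Each bidder $u_{\psi_{a,N},\eps}$ cares about $\lceil12/\delta\rceil+13$ items.

\begin{lem}\label{lem:gcd}
If $\gcd(N_1,\dots,N_n)$ does not divide $a_1\cdots a_n$, then $\psi_{a_1,N_1}\times\dots\times\psi_{a_n,N_n}$ is stably essential. If it does, then this product is not essential.
\end{lem}

We prove these three statements in Section~\ref{sec:proofs}. The first corollary says that downward closure is the only constraint on which sets of individually safe bidders are compatible.

\begin{cor}
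Let $\delta\in(0,1]$, and let $\Delta$ be a downward closed family of subsets of $[n]$ that contains all singletons. There are $\delta$-quasilinear bidders $u_1,\dots,u_n$ such that the following holds for every $\Gamma\subseteq[n]$.
\begin{itemize}
\item If $\Gamma\in\Delta$, then every list of bidders from $\{u_i:i\in\Gamma\}$, with repetitions allowed, is safe.
\item If $\Gamma\notin\Delta$, then the list $(u_i)_{i\in\Gamma}$ is not safe.
\end{itemize}
\end{cor}
\begin{proof}
Assign distinct primes to the maximal members of $\Delta$. Let $N_i$ be the product of the primes of those maximal members that contain $i$. For nonempty $\Gamma$, we have $\gcd(N_i:i\in\Gamma)>1$ exactly when $\Gamma\in\Delta$. Take $u_i=u_{\psi_{1,N_i},\eps}$, with $\eps$ small enough for each of the finitely many $\Gamma\notin\Delta$. Now apply Theorem~\ref{thm:main} and Lemma~\ref{lem:gcd}.
\end{proof}

\begin{cor}
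For every $\delta\in(0,1]$ and $n\ge1$ there is a $\delta$-quasilinear bidder such that any list of at most $n$ copies of her is safe, while the list of $n+1$ copies is not.
\end{cor}
\begin{proof}
Take $u_{\psi_{2,N},\eps}$ with $N=2^{n+1}$ and $\eps$ small. Then $N$ divides $2^j$ exactly when $j\ge n+1$.
\end{proof}

The last corollary returns to the induced configuration LP. It shows that our guarantees depend on choosing the right fractional equilibrium in the characterization of~\cite{NW}.

\begin{cor}
Let $\varphi$ be stably essential. Consider the auction between $u_{\varphi,\eps}$ and a quasilinear unit-demand bidder who has value $4$ for either item of $O_1$ and ignores the other items. This auction has a WE. It also has a fractional WE price vector at which the induced configuration LP has no integral optimum.
\end{cor}
\begin{proof}
A WE exists by Theorem~\ref{thm:main}(a). Now price the two items of $O_1$ at $1$ each, and all other items at $0$. By Lemma~\ref{lem:demand}(a), (c) and (d), the first bidder demands both items of $O_1$ or neither, and she is indifferent between these options. The second bidder demands exactly one, and is indifferent between the two. Mixing evenly gives a fractional WE. No integral allocation of demanded bundles clears $O_1$, so the claim follows from~\cite[Corollary~5.5]{NW}.
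\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:gcd}}
We first recall a standard equivalence. Let $\varphi:X\to Q^\nu$ and $Y=\varphi^{-1}(\partial Q^\nu)$. Then $\varphi$ fails to be essential if and only if $\varphi|_Y$ extends to a continuous map $X\to\partial Q^\nu$.

Indeed, if $f$ is such an extension, then $-f$ never agrees with $\varphi$. Conversely, suppose that $F$ never agrees with $\varphi$. By compactness we may shrink $F$ slightly, so that it takes values in the interior of the cube. The point where the ray from $F(x)$ through $\varphi(x)$ meets $\partial Q^\nu$ then defines an extension.

Next we use Hopf's extension theorem~\cite[Section~8.1]{S}. Let $(X,Y)$ be a finite CW pair of dimension at most $\nu$, where $\nu\ge2$. A map $Y\to S^{\nu-1}$ extends over $X$ if and only if the coboundary of the pullback of the generator of $H^{\nu-1}(S^{\nu-1};\Z)$ is zero in $H^\nu(X,Y;\Z)$. For the map $\varphi|_Y$, this class is the pullback under $\varphi$ of a generator of $H^\nu(Q^\nu,\partial Q^\nu;\Z)$.

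The space $X_N$ is the mapping cylinder of $\zeta\mapsto\zeta^N$, and $\psi_{a,N}^{-1}(\partial Q^2)$ is the circle $\lambda=1$. Relative to this circle, $X_N$ has one vertex, two edges and one $2$-cell. The edges are the core circle $\lambda=0$ and the segment $\zeta=1$. The relative cellular boundary of the $2$-cell is $\pm N$ times the core circle. The map $\psi_{a,N}$ has degree $\pm a$ on this cell.

Now let $\varphi$ be the product of the maps $\psi_{a_i,N_i}$ and the identity of $Q^s$, and let $\nu=2n+s$. The pair $(X,Y)$ is the product of the pairs above with $(Q^s,\partial Q^s)$. It has dimension $\nu$ and exactly one $\nu$-cell. The relative boundary of this cell is a combination of $n$ distinct cells with coefficients $\pm N_1,\dots,\pm N_n$. Hence
\[
H^\nu(X,Y;\Z)=\Z/\gcd(N_1,\dots,N_n).
\]
Degrees multiply, so the pulled back class is $\pm a_1\cdots a_n$. For every $s\ge0$, therefore, $\varphi$ is essential exactly when this class is nonzero.\qed

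\subsection{Wires}
Both counterexamples pass numbers between bidders through prices. A \emph{wire} is a set $W$ of at least two items that is ignored by all but two bidders, called its \emph{reader} and its \emph{writer}. In a WE, every item of $W$ with a positive price is held by one of these two.

\begin{defn}
Fix a WE, a set $W$ of items and a tolerance $\eta\ge0$.
\begin{itemize}
\item A bidder \emph{reads} $\xi\in[0,4]$ on $W$ if the items of $W$ that she holds cost at most $\xi+\eta$, and the others cost at least $\xi-\eta$. We also require that $\xi=4$ if she holds fewer than $|W|-1$ of them, and that $\xi=0$ if she holds all of them.
\item A bidder \emph{writes} $\theta\in[1,3]$ on $W$ if the items of $W$ that she holds cost at most $\theta+\eta$ and, in case she holds fewer than two of them, the others cost at least $\theta-\eta$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:wire}
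Suppose that the reader of a wire $W$ reads $\xi$ and its writer writes $\theta$, both with tolerance $\eta\le\frac13$. Then the reader holds $|W|-1$ items of $W$, and the writer holds the remaining one. Moreover $|\xi-\theta|\le2\eta$, and every price in $W$ is within $3\eta$ of $\theta$.
\end{lem}
\begin{proof}
If the reader held all of $W$, its prices would be at most $\eta$ and at least $1-\eta$, which is impossible. So she does not hold some $j\in W$. If she held fewer than $|W|-1$ items, then $p_j\ge4-\eta$. The writer would then hold $j$, forcing $p_j\le3+\eta$, which is again impossible. So the reader holds exactly $W-j$.

If the writer did not hold $j$, then $p_j\ge\theta-\eta>0$, although neither bidder holds it. So she holds $j$. Thus $\xi-\eta\le p_j\le\theta+\eta$, and $\theta-\eta\le p_{j'}\le\xi+\eta$ for all $j'\in W-j$. The claims follow.
\end{proof}

\begin{lem}\label{lem:io}
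Consider a WE of an auction that contains a copy of $u_{\varphi,\eps}$ whose tokens are ignored by all other bidders. The following hold with tolerance $\eps$.
\begin{itemize}
\item[(a)] She reads some number $\xi_l$ on each input pair $I_l$.
\item[(b)] Suppose that $O_1$ is a wire with her as its writer, and that its reader reads some number on it. Then there is an $x\in X$ such that she writes $2+x_l$ on each $O_l$, and $\varphi(x)_l=\clip(\xi_l-2)$ for each input pair.
\end{itemize}
\end{lem}
\begin{proof}
A token that she does not hold has price zero. So by Lemma~\ref{lem:demand}(a) she holds all her tokens. Let $C\cup T$ be the part of her bundle that she cares about.

If $h(p)<h_\tau$, let $(T,p^\circ,x)$ be a witness for the offer given by Lemma~\ref{lem:demand}(e). If $h(p)\ge h_\tau$, let $p^\circ=p|_J$. In both cases
\begin{equation}\label{eq:close}
p_j\le p_j^\circ+\eps\quad(j\in T),\qquad p_j\ge\min\{p_j^\circ,4\}-\eps\quad(j\in J\setminus T).
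\end{equation}
In both cases, too, $T\cap I_l$ is optimal at prices $p^\circ$ for a unit-demand valuation with value $4$.

Let $\xi_l=\min\{4,\min_{j\in I_l}p_j^\circ\}$. If she holds neither item of $I_l$, then $\xi_l=4$. If she holds both, then $p^\circ$ vanishes on both and $\xi_l=0$. If she holds one, then its $p^\circ$-price is $\xi_l$. Together with~\eqref{eq:close}, this proves (a).

For (b), suppose first that $h(p)\ge h_\tau$, so that $T$ maximizes $b-p$. Let $\xi$ be the number read on $O_1$. If $O_1\subseteq T$, then $p(O_1)\le2$. But the reader holds nothing in $O_1$, so both prices are at least $4-\eps$, a contradiction. If $O_1\not\subseteq T$, then every item of $O_1\cap T$ has price zero, and $p(O_1)\ge2$. Some item of $O_1$ costs at least $1$, so the reader holds it and $\xi\ge1-\eps$. Since $\xi\ne0$, the reader does not hold the other item, which therefore costs at least $1-2\eps>0$. Neither bidder holds that item, a contradiction.

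So $h(p)<h_\tau$, and we have the witness $(T,p^\circ,x)$. Since $T$ maximizes $g_x-p^\circ$, we have $p^\circ\le2+x_l$ on $O_l\cap T$ and $p^\circ\ge2+x_l$ on $O_l\setminus T$. By~\eqref{eq:close}, she writes $2+x_l$ on $O_l$. Finally, $\varphi(x)_l=\rho(p^\circ)_l=\clip(\xi_l-2)$.
\end{proof}

In the situation of (b), suppose that $I_l$ is a wire whose writer writes $2+y$ with tolerance $\eps$. Then $y\in Q$, and Lemma~\ref{lem:wire} gives
\begin{equation}\label{eq:input}
|\varphi(x)_l-y|\le2\eps.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{[Part (a), existence]}
By Lemma~\ref{lem:proxy}, each copy of $u_{\varphi_i,\eps_i}$ has a proxy over $\varphi_i$. Each substitutes bidder has a proxy over the trivial map. Trivial factors do not change the product, so Lemma~\ref{lem:exist} gives a WE.\qed

\subsubsection{[Part (b), non-existence]}
Write $\varphi:X\to Q^d$ for the product map, where $d=\sum_i d_i$, $e=\sum_i e_i$ and $X\subseteq Q^e$. There are $s\ge0$ and a continuous $F:X\times Q^s\to Q^{d+s}$ that never agrees with $\varphi\times\mathrm{id}$. By compactness, the two maps are everywhere at least $2\gamma$ apart for some $\gamma>0$. We will build net substitutes bidders who evaluate an approximation of $F$.

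\paragraph{Approximating $F$.}
By the Stone--Weierstrass theorem, linear combinations of the functions $y\mapsto\exp(\omega\cdot y)$ are dense in the continuous functions on $X\times Q^s$. Approximate each coordinate of $F$ in this way. Then replace the univariate linear and exponential functions by piecewise linear ones on the relevant compact intervals. We get a map $\hat F:\R^{e+s}\to Q^{d+s}$ of the form
\[
\hat F_o(y)=\clip\Bigl(\sum_{j=1}^R\bar f_{jo}\Bigl(\sum_{l=1}^{e+s}f_{lj}(y_l)\Bigr)\Bigr),\qquad o\in[d+s],
\]
that is within $\gamma$ of $F$ on $X\times Q^s$. Here all $f_{lj}$ and $\bar f_{jo}$ are bounded, continuous and piecewise linear with finitely many pieces. So $\hat F$ is $\Lambda$-Lipschitz for some $\Lambda$, and
\begin{equation}\label{eq:gap}
\|\hat F(x,z)-(\varphi(x),z)\|\ge\gamma\qquad\text{for all }(x,z)\in X\times Q^s.
\end{equation}

\paragraph{Relays.}
A \emph{relay} has some incoming wires, some outgoing wires, and a function $\theta_W:\R\to[1,3]$ for each outgoing wire $W$. Her compensated valuations are
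\[
v_h(S)=\sum_{W\text{ incoming}}4\min\{|S\cap W|,|W|-1\}+\sum_{W\text{ outgoing}}\theta_W(h)\min\{|S\cap W|,2\}.
\]
They are block-concave, so she has net substitutes preferences. Consider a WE in which her level is $h$. By~\eqref{eq:level}, she writes $\theta_W(h)$ on each outgoing wire with tolerance $0$. She also reads a number on each incoming wire $W$ with tolerance $0$. If she holds exactly $|W|-1$ items, this number is the highest price that she pays there. Otherwise it is $4$ or $0$.

\paragraph{The auction.}
Place the $n$ bidders $u_{\varphi_i,\eps}$ on disjoint sets of items. Let $P_1,\dots,P_e$ be their output pairs and let $P'_1,\dots,P'_d$ be their input pairs. Add $s$ new pairs $P_{e+l}=P'_{d+l}$ for $l\in[s]$. For a large integer $K$, add wires $U_{lj}$ and $V_{jo}$ of $K^2+1$ items each. There are three layers of relays.
\begin{itemize}
\item For $l\in[e+s]$, a relay reads $P_l$. She writes on each $U_{lj}$ with
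\[\theta(h)=2+\tfrac1K f_{lj}(2-h).\]
\item For $j\in[R]$, a relay reads all the $U_{lj}$. She writes on each $V_{jo}$ with
\[\theta(h)=2+\tfrac1K\bar f_{jo}\bigl((2K^2(e+s)-h)/K\bigr).\]
\item For $o\in[d+s]$, a relay reads all the $V_{jo}$. She writes on $P'_o$ with
\[\theta(h)=2+\clip\bigl((2K^2R-h)/K\bigr).\]
\end{itemize}
For large $K$, all these functions take values in $[1,3]$ and have slopes $O(1/K)$. The number of wires does not depend on $K$. So we can fix $K$ such that every relay is $\delta$-quasilinear.

\paragraph{There is no equilibrium.}
Suppose that a WE exists. Every output pair is read by a relay, so Lemma~\ref{lem:io} applies to each of the $n$ bidders. Together they determine a point $x\in X$. Lemma~\ref{lem:wire} now applies to every wire, with tolerance $0$ between two relays and tolerance $\eps$ otherwise. In particular, a relay gains nothing from an outgoing wire that leads to another relay, because she pays exactly $\theta$ for one item there.

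Let $2+y_l$ be the price that the first-layer relay $l$ pays in $P_l$. Her level is $4-(2+y_l)=2-y_l$. So every item of $U_{lj}$ costs $2+f_{lj}(y_l)/K$.

The second-layer relay $j$ buys $K^2$ items of value $4$ from each $U_{lj}$. Her level is therefore
\[
2K^2(e+s)-K\sum_l f_{lj}(y_l).
\]
So every item of $V_{jo}$ costs $2+\bar f_{jo}(\sum_l f_{lj}(y_l))/K$.

In the same way, the level of the third-layer relay $o$ is
\[
2K^2R-K\sum_j\bar f_{jo}\Bigl(\sum_l f_{lj}(y_l)\Bigr),
\]
up to an error of at most $3\eps$ from her purchase in $P'_o$. So she writes a number $2+z'_o$ with $|z'_o-\hat F_o(y)|\le3\eps$.

Let $z=(z'_{d+1},\dots,z'_{d+s})\in Q^s$. Lemma~\ref{lem:wire} gives $\|y-(x,z)\|\le3\eps$, and~\eqref{eq:input} gives $\|z'-(\varphi(x),z)\|\le2\eps$. Therefore
\[
\|\hat F(x,z)-(\varphi(x),z)\|\le(3\Lambda+5)\eps.
\]
This contradicts~\eqref{eq:gap} when $\eps<\gamma/(3\Lambda+5)$.\qed

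\subsection{Proof of Theorem~\ref{thm:domains}}
Let $\mathcal D_N$ consist of all substitutes bidders on the $m$ items, together with all copies of $u_{\varphi,\eps}$ that fit on these items, where $\eps$ is any precision and $\varphi$ is either $\psi_{1,N}$ or a homeomorphism onto a cube.

Any product of copies of $\psi_{1,N}$ is stably essential, by Lemma~\ref{lem:gcd}, or by Brouwer's theorem if the product is empty. Multiplying by a homeomorphism onto a cube amounts to multiplying by an identity map, which preserves stable essentiality. So $\mathcal D_N$ is a domain by Lemmas~\ref{lem:exist} and~\ref{lem:proxy}.

Let $N\ne N'$ be primes. Put $X=X_N\times X_{N'}\subseteq Q^8$ and $\psi=\psi_{1,N}\times\psi_{1,N'}$. By Lemma~\ref{lem:gcd}, some continuous $F:X\to Q^4$ stays at distance at least $\gamma>0$ from $\psi$. Extend it to $F:Q^8\to Q^4$ by Tietze's theorem. Let
\[
X'=\{(F(y),y):y\in Q^8\}\subseteq Q^{12},\qquad \varphi'(F(y),y)=y.
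\]
The map $\varphi'$ is a homeomorphism onto $Q^8$.

Take the three bidders $u_{\psi_{1,N},\eps}$, $u_{\psi_{1,N'},\eps}$ and $u_{\varphi',\eps}$, with disjoint sets of tokens. Identify the eight output pairs of the first two bidders with the input pairs of the third. Identify the first four output pairs of the third with the input pairs of the first two. This uses $20$ pairs and $3k$ tokens, so $3\lceil12/\delta\rceil+43$ items in total. All three bidders ignore any further items.

Suppose that a WE exists. By Lemma~\ref{lem:io}(a), each bidder reads a number on each of her input pairs. The first output pair of each bidder is an input pair of another, so Lemma~\ref{lem:io}(b) applies to all three. It gives a point $x\in X$ for the first two bidders and a point $(F(y),y)\in X'$ for the third. By~\eqref{eq:input},
\[
\|y-x\|\le2\eps\qquad\text{and}\qquad\|\psi(x)-F(y)\|\le2\eps.
\]
Since $F$ is uniformly continuous, for small $\eps$ this gives $\|\psi(x)-F(x)\|<\gamma$, a contradiction.\qed

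\section{Conclusion}
Without quasilinearity, an auction can have good and bad fractional equilibria at the same time. The characterization of Niazadeh and Wilkens asks only for one good one. We have shown that this freedom allows existence guarantees beyond substitutes, and that these guarantees cannot be merged into a single largest domain. Several questions remain.
\begin{itemize}
\item {\em What are the maximal domains?} We obtain infinitely many from Zorn's lemma, but we describe none of them completely. We do not know whether there are uncountably many.
\item {\em How many items are needed?} We use $O(1/\delta)$ items. Does uniqueness return when there are very few items, or when $\delta$ is much smaller than $1/m$?
\item {\em What if wealth varies?} Our bidders are tuned to a fixed amount of money. If existence is required for all endowments of both items and money, net substitutes is maximal~\cite{BJKT}. Our construction does not address the case where money varies and the seller keeps all the items.
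\end{itemize}

\begin{thebibliography}{99}
\bibitem{AK} S.~Avvakumov and R.~Karasev. Envy-free division using mapping degree. \emph{Mathematika}, 67, 2021.
\bibitem{BJKT} E.~Baldwin, R.~Jagadeesan, P.~Klemperer, and A.~Teytelboym. The equilibrium existence duality. \emph{Journal of Political Economy}, 131, 2023. Earlier version with O.~Edhan, arXiv:2006.16939.
\bibitem{BK} E.~Baldwin and P.~Klemperer. Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica}, 87, 2019.
\bibitem{CDDT} X.~Chen, D.~Dai, Y.~Du, and S.-H. Teng. Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities. In \emph{FOCS}, 2009.
\bibitem{DKM} V.~Danilov, G.~Koshevoy, and K.~Murota. Discrete convexity and equilibria in economies with indivisible goods and money. \emph{Mathematical Social Sciences}, 41, 2001.
\bibitem{FY} S.~Fujishige and Z.~Yang. A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research}, 28, 2003.
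\bibitem{GS} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87, 1999.
\bibitem{HKoj} J.~W. Hatfield and F.~Kojima. Matching with contracts: Comment. \emph{American Economic Review}, 98, 2008.
\bibitem{HK} J.~W. Hatfield and S.~D. Kominers. Hidden substitutes. In \emph{EC}, 2015.
\bibitem{JT} R.~Jagadeesan and A.~Teytelboym. The economics of equilibrium with indivisible goods. arXiv:2412.07946, 2024.
\bibitem{KC} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50, 1982.
\bibitem{LY} X.~Lang and Z.~Yang. Utility functions, competitive equilibrium, and indivisibility. arXiv:2612.32975, 2026.
\bibitem{M} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{NV} T.~Nguyen and R.~Vohra. (Near) substitute preferences and equilibria with indivisibilities. \emph{Journal of Political Economy}, 132, 2024.
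\bibitem{NW} R.~Niazadeh and C.~Wilkens. Competitive equilibria for non-quasilinear bidders in combinatorial auctions. arXiv:1606.06846, 2016.
\bibitem{P} L.~Pontryagin. Sur une hypoth\`ese fondamentale de la th\'eorie de la dimension. \emph{C.~R. Acad. Sci. Paris}, 190, 1930.
\bibitem{Q} M.~Quinzii. Core and competitive equilibria with indivisibilities. \emph{International Journal of Game Theory}, 13, 1984.
\bibitem{S} E.~H. Spanier. \emph{Algebraic Topology}. McGraw-Hill, 1966.
\bibitem{SY} N.~Sun and Z.~Yang. Equilibria and indivisibilities: gross substitutes and complements. \emph{Econometrica}, 74, 2006.
\bibitem{Yang} Y.-Y. Yang. On the maximal domain theorem: a corrigendum to ``Walrasian equilibrium with gross substitutes''. \emph{Journal of Economic Theory}, 172, 2017.
\end{thebibliography}
\end{document}
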